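# What Is a Noiseless Label Worth? Optimal Prediction-Augmented Inference Beyond the Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered inference combines $n$ gold-standard labels, abundant unlabeled data, and a fixed predictor. Kher, Oikonomou and Zampetakis showed that, for a mean with one feature, the usual $n^{-1/2}$ error can be beaten when the residual is smooth and deterministic. We determine how far this gain extends.

Suppose the residual has $s$ derivatives and there are $d\ge3$ features. For *every* linear estimand, the minimax error has the same order as in Gaussian white noise of level $n^{-1/2-s/d}$, with constants independent of the estimand. In this sense, $n$ noiseless labels are worth $n^{1+2s/d}$ noisy ones. The equivalence fails for $d=1$ and $d=2$. We also characterize the minimax error of every linear functional of the distribution of the response. For quantiles, the minimax error is
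$$n^{-\max\left\{\frac{s(2s+d)}{d(2s+1)},\ \frac{s+d}{2d}\right\}},$$
with a phase transition at $d=s(2s-1)$. The same rates govern the shortest finite-sample confidence intervals.

## 1 Introduction

Scientists increasingly combine machine learning predictions with a small number of expensive measurements. Prediction-Powered Inference (PPI) [1, 2] does so by evaluating the quantity of interest on the predictions and adding a *rectifier* computed from $n$ labels. A good predictor lowers the variance of the rectifier, but the error stays of order $n^{-1/2}$.

Many expensive labels, such as the outputs of a physical simulation, are essentially deterministic functions of the features. Kher, Oikonomou and Zampetakis [14] exploit this with Prediction-Augmented Quadrature (PAQ), which interpolates the labeled residuals and estimates a mean with label error $O(n^{-s})$. They treat one feature and do not give a lower bound. For means and moments, the optimal rate in any dimension is known from numerical integration [3, 5, 16].

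PPI, however, is meant for general estimands, including quantiles, tail probabilities and weighted averages. With noisy data, a single modulus of continuity gives the optimal rate for every linear estimand [9, 10]. That theory measures distinguishability in units of the noise, so it gives no answer when there is none.

> **Question:** *For a given estimand, how much inferential value do $n$ noiseless labels contain?*

### 1.1 Our Contributions

**Linear Estimands.** In dimension $d\ge3$, noiseless labels behave like labels with noise of size $n^{-s/d}$, simultaneously for all linear estimands (Theorem 1). Measuring labels more accurately than this improves no such estimand by more than a constant factor. The condition $d\ge3$ is necessary (Theorem 3).

**Distributional Estimands.** Tail probabilities, densities and expectations $\mathbb E\,\phi(Y)$ depend nonlinearly on the residual. A second modulus, with one more constraint, gives the minimax error of all of them (Theorem 2). We also find the minimax rate for quantiles (Theorem 4). When $d\ge s(2s-1)$, the features and the unlabeled data do not improve the rate of density estimation at all (Corollary 5).

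**Techniques.** The upper bounds combine familiar ideas: interpolate, then apply a smoothed rectifier. The main contribution is the lower bound. Classical arguments use random signed bumps at the spacing $n^{-1/d}$ of the labels. For $s\ge2$, the hardest perturbation for a quantile is a much thinner ridge. Polynomially many labels fall on that ridge, and each measures it exactly. We construct one random smooth function that hides perturbations of every shape, including nonlinear changes of the response.

## 2 Preliminaries

Fix an integer $s\ge1$ and let $\|g\|_{C^s}=\max_{|\beta|\le s}\|\partial^\beta g\|_\infty$. We write $\|\cdot\|_2$ for the Lebesgue $L^2$ norm and $\|\Lambda\|_*$ for the norm of a bounded linear functional on $C^s$.

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $s,d$ and on the parameters $M,L,\alpha,J,J'$ below. They never depend on $n$, $N$, $\sigma$ or $\Lambda$. Throughout, $n$ exceeds such a constant.

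### 2.1 Model

We observe i.i.d. pairs $(X_i,Y_i)_{i\le n}$ and have a fixed measurable predictor $f$. Put $y(x)=\mathbb E[Y\mid X=x]$ and $r=y-f$.

**Assumption 1 (Smooth residuals).**

1. $P_X$ has a density $\rho$ on $[0,1]^d$ with $1/M\le\rho\le M$.
2. $y$ belongs to $\mathcal Y=\{y:\|y-f\|_{C^s}\le L\}$.
3. $|Y-y(X)|\le\sigma$ almost surely.

Noiseless labels correspond to $\sigma=0$. To isolate the value of the labels we treat $P_X$ as known, which is the limit of unlimited unlabeled data. Lower bounds therefore apply to every unlabeled sample size $N$. Remark 1 and Theorem 4 give upper bounds for finite $N$.

For an estimand $\theta=\Theta(y)$, the minimax error is
$$R_n=\inf_{\hat\theta}\ \sup\ \big(\mathbb E(\hat\theta-\theta)^2\big)^{1/2},$$
where the supremum is over the model with $f$ and $\rho$ fixed. For fixed $\alpha\in(0,1/2)$, let $W_n$ be the smallest worst-case expected length of an interval with coverage at least $1-\alpha$ throughout the model.

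### 2.2 The Benchmark of the Mean

For $\theta=\mathbb EY$ and $\sigma=0$, one can interpolate on half of the labels, with error $n^{-s/d}$, and run PPI on the other half. This gives the optimal error [3, 16]
$$\eta_n:=n^{-1/2-s/d}.$$
Our results show that $\eta_n$ acts as a noise level for other estimands as well.

## 3 Our Estimator and Its Optimality

The estimator takes a rectifying function $\psi(x,z)$ and a bias allowance $B$, which we specify below for each estimand.

> **Smoothed Rectifier: Construction and Inference**
>
> **1. Interpolation.** Let $m=\lfloor n/2\rfloor$ and
> $$\mathcal Q=\{q:\|q\|_{C^s}\le L,\ |Y_i-f(X_i)-q(X_i)|\le\sigma\text{ for all }i\le m\}.$$
> This set contains $r$. Choose any $q\in\mathcal Q$ and put $\hat y=f+q$.
>
> **2. Estimation.** Compute
> $$\hat\theta=\Theta(\hat y)+\frac1m\sum_{i=m+1}^{2m}\big[\psi(X_i,Y_i)-\psi(X_i,\hat y(X_i))\big].$$
>
> **3. Confidence Interval.** Holding $\hat y$ fixed, let $m\hat S^2$ be the supremum of $\mathbb E[\psi(X,Y)-\psi(X,\hat y(X))]^2$ over the distributions in the model whose residual lies in $\mathcal Q$. Report $\hat\theta\pm(B+\hat S/\sqrt\alpha)$.

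Since $C^s$ is a separable Banach space, the selection and the suprema can be taken universally measurable. As in [14], we regard computation as cheap relative to labels.

### 3.1 Linear Estimands

A *linear estimand* is $\Theta(y)=\theta_0+\Lambda(y-f)$, where $\theta_0$ is known and $\Lambda$ is a bounded linear functional on $C^s([0,1]^d)$. Examples are regression coefficients, weighted means, point values and averages over a surface. Define
$$\omega(\eta)=\sup\{\Lambda(g):\|g\|_{C^s}\le L,\ \|g\|_2\le\eta\},\qquad \bar\eta=\frac{\sigma+Ln^{-s/d}}{\sqrt n}.$$

Embed $C^s$ in $C^s\times L^2$, with the maximum norm, by $g\mapsto(g/L,g/\bar\eta)$. On the image, $\Lambda$ has norm $\omega(\bar\eta)$. The Hahn–Banach theorem therefore gives $\Lambda_0$ and $v$ with
$$\Lambda(g)=\Lambda_0(g)+\int vg,\qquad L\|\Lambda_0\|_*+\bar\eta\|v\|_2=\omega(\bar\eta).\tag{1}$$
We use $\psi(x,z)=v(x)z/\rho(x)$ and $B=2L\|\Lambda_0\|_*$.

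**Theorem 1 (Linear estimands).** *Under Assumption 1 with $d\ge3$, every linear estimand satisfies*
$$R_n\asymp W_n\asymp\omega\!\left(\frac{\sigma+Ln^{-s/d}}{\sqrt n}\right).$$
*The constants depend only on $s,d,M,\alpha$. The smoothed rectifier attains the upper bounds, and these hold for all $d\ge1$.*

Up to absolute constants, $\omega(\eta)$ is the minimax error when $r$ is observed in Gaussian white noise of level $\eta$ [9]. For $L=1$, comparing $\sigma=0$ with $\sigma=1$ shows that $n$ noiseless labels are worth $n^{1+2s/d}$ noisy ones.

### 3.2 Distributional Estimands

Let $F_y(t)=P(y(X)\le t)$. Fix nondegenerate compact intervals $J\subset\operatorname{int}J'$.

**Assumption 2 (Regular response distribution).** Assumption 1 holds with $\sigma=0$, and:

1. Every $y\in\mathcal Y$ has $\|F_y\|_{C^s(J')}\le M$ and $F_y'\ge1/M$ on $J'$.
2. $\|f\|_{C^s}\le M$ and $\|F_f\|_{C^{s+1}(J')}\le M$.

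For example, suppose that $f,\rho\in C^{s+1}$ and $\partial_1f\ge2L$, with $f<\min J'-L$ on the face $x_1=0$ and $f>\max J'+L$ on the face $x_1=1$. Solving $y(x)=t$ for $x_1$ shows that Assumption 2 holds for some $M$.

A *distributional estimand* is $\Theta(y)=\Lambda(F_y)$, where $\Lambda$ is a bounded linear functional on $C^s(J)$. With all norms taken on $J$, define
$$\omega_n^*=\sup\{\Lambda(G):\|G\|_{C^s}\le1,\ \|G\|_2\le\eta_n,\ \|G'\|_2\le n^{-1/2}\}.$$
The argument for (1), now with three factors, gives
$$\Lambda(G)=\Lambda_0(G)+\int_Jv_1G+\int_Jv_2G',\qquad \|\Lambda_0\|_*+\eta_n\|v_1\|_2+\frac{\|v_2\|_2}{\sqrt n}=\omega_n^*.\tag{2}$$
Extend $v_1,v_2$ by zero. We use $\psi(x,z)=\int_z^\infty v_1+v_2(z)$ and $B=2M\|\Lambda_0\|_*$.

**Theorem 2 (Distributional estimands).** *Under Assumption 2 with $d\ge3$, every distributional estimand satisfies*
$$R_n\asymp W_n\asymp\omega_n^*.$$
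*The smoothed rectifier attains the upper bounds, and these hold for all $d\ge1$.*

The two $L^2$ constraints describe two sources of information. The labels alone measure the density of $Y$ at noise level $n^{-1/2}$. The features add a measurement of its distribution function at noise level $\eta_n$. By Theorem 2, no further information affects the rate.

**Remark 1 (Finite unlabeled samples).** Suppose $\Theta(y)=\mathbb E\,\phi(X,y(X))$ and the integrand has bounded variance over $\mathcal Y$. Replacing $\Theta(\hat y)$ by an average over $N$ unlabeled points adds $O(N^{-1})$ to the mean squared error.

For $\mathbb E\,\phi(Y)$, the estimator then makes no use of $\rho$. For $\mathbb E[w(X)Y]$, knowledge of $\rho$ is also unnecessary if $\|\rho\|_{C^s}\le M$. Apply (1) to $g\mapsto\int wg$ and take $\psi=v(x)z$. The bias becomes $-\Lambda_0(\rho(r-q))$. The rate is unchanged because multiplication by $\rho^{\pm1}$ is bounded on $C^s$ and on $L^2$.

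### 3.3 The Role of Dimension

Two labels at a small distance $t$ reveal a difference of residuals that is uncertain only in proportion to $t$. Such a pair carries information of order $t^{-2}$, and $|x|^{-2}$ is integrable near the origin exactly when $d\ge3$. In lower dimensions, close pairs can be used to beat the white-noise rate.

**Theorem 3 (Three dimensions are necessary).** *Let $\sigma=0$, $L=1$ and $\rho\equiv1$. There are linear estimands, depending on $n$, with $\omega(\eta_n)\asymp\eta_n$ and*
$$R_n\lesssim n^{-1/(4s)}\,\eta_n\quad(d=1),\qquad R_n\lesssim(\log n)^{-1/2}\,\eta_n\quad(d=2).$$
*On the other hand, for $d=2$ all the lower bounds on $R_n$ in Theorems 1 and 2 hold after multiplication by $(\log n)^{-s/2}$.*

## 4 Rates for Concrete Estimands

Fix a level $u$ such that the $u$-quantile of $F_y$ lies in $J$ for all $y\in\mathcal Y$. One instance is $f(x)=x_1$, $\rho\equiv1$, $L=1/8$, $u=1/2$, $J=[3/8,5/8]$ and $J'=[1/4,3/4]$. Set
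$$\gamma=\max\left\{\frac{s(2s+d)}{d(2s+1)},\ \frac{s+d}{2d}\right\}.$$
The first term is strictly larger exactly when $d<s(2s-1)$.

**Theorem 4 (Quantiles).** *Under Assumption 2, the $u$-quantile of $Y$ satisfies $R_n\asymp W_n\asymp n^{-\gamma}$ for every $d\ne2$. For $d=2$,*
$$n^{-\gamma}(\log n)^{-s/2}\lesssim R_n\lesssim n^{-\gamma}.$$
*In every dimension, an estimator that uses $N\ge3$ unlabeled points and does not know $\rho$ has root mean squared error $O(N^{-1/2}+n^{-\gamma})$.*

The second exponent is attained by interpolating and then applying the ordinary PPI rectifier for quantiles. That method is therefore optimal for $d\ge s(2s-1)$. Below this threshold, smoothing the rectifier gives the better exponent.

**Corollary 5 (Slices and densities).** *Let $d\ge3$ and $\sigma=0$.*

1. *Under Assumption 1, fix $k\in\{0,\dots,d\}$ coordinates at interior values and integrate $r$ over the others. This estimand has $R_n\asymp n^{-\frac{s(2s+d)}{d(2s+k)}}$.*
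2. *Under Assumption 2 with $s\ge2$, the density of $Y$ at a fixed interior point of $J$ has*
$$R_n\asymp n^{-\max\left\{\frac{(s-1)(2s+d)}{d(2s+1)},\ \frac{s-1}{2s-1}\right\}}.$$

*Here the constants may also depend on the chosen point.*

The exponent $(s-1)/(2s-1)$ is that of a kernel estimator using $Y_1,\dots,Y_n$ alone. The table lists the optimal exponents for $s=2$, the smoothness assumed by linear PAQ.

| Estimand | $d=3$ | $d=6$ | $d=10$ |
|---|---|---|---|
| Mean (known) | $7/6$ | $5/6$ | $7/10$ |
| Slice with $k=1$ | $14/15$ | $2/3$ | $14/25$ |
| Quantile | $14/15$ | $2/3$ | $3/5$ |
| Density | $7/15$ | $1/3$ | $1/3$ |

We do not address sharp constants, adaptation to unknown $s,L,\sigma$, or the exact rate of a general estimand when $d\le2$.

## A Related Work

**Integration from Random Points.** PAQ [14] builds on weighted Monte Carlo integration [20]. The rate $\eta_n$ is due to Bakhvalov [3], and Krieg, Novak and Sonnleitner [16] attain it with i.i.d. points. Lemma 6 below is a variant of their pointwise approximation bound. Blanchet et al. [5] treat moments and prove the lower bound $(\sigma+n^{-s/d})/\sqrt n$ for the integral under Gaussian noise. DeVore et al. [8] connect the noisy and noiseless rates for recovering the whole function. Each of these results concerns a particular target.

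**Linear Functionals.** The modulus of continuity and its duality with bias and variance come from [9, 10]. Correcting a regression fit with optimized weights is the approach of Hirshberg and Wager [13]. The idea that an unlearnable component acts like noise appears in other models in [4, 17]. Close pairs of design points are used for variance estimation in [19].

**Surrogate Models.** Quantiles and densities of a deterministic response are estimated through fitted surrogates in [6, 11]. Bounding the quantile error by the uniform error of the surrogate gives $n^{-s/d}$, up to logarithms. Surrogates serve as control variates for quantiles in [7], and smoothing the indicator inside a correction term is an idea from multilevel Monte Carlo [12]. Importance sampling [15] chooses where to evaluate the response, which our model does not allow. We know of no earlier matching bounds for quantiles or densities from i.i.d. noiseless labels.

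## B Upper Bounds

Let $D(x)$ and $D_1(x)$ be the suprema of $|(q-q')(x)|$ and $|\nabla(q-q')(x)|$ over $q,q'\in\mathcal Q$.

**Lemma 6 (Interpolation error).** *Suppose $\mathcal Q$ is built from $m\asymp n$ labels. For every $x$, $\mathbb ED(x)^2\lesssim\sigma^2+L^2n^{-2s/d}$. If $\sigma=0$, then also $\mathbb ED_1(x)^2\lesssim L^2n^{-2(s-1)/d}$. The constants do not depend on $L$.*

*Proof.* On a cube of side $h$, polynomials of degree less than $s$ satisfy $\|\nabla P\|_\infty\le Ch^{-1}\|P\|_\infty$. Divide the cube into a sufficiently large constant number of congruent subcubes. Then $\|P\|_\infty\le2\max_S|P|$ for every finite subset $S$ that meets all the subcubes.

For $h\le1$, fix such a cube in $[0,1]^d$ containing $x$. The first $m$ features meet all its subcubes with probability at least $1-Ce^{-cnh^d}$. On this event, take $q,q'\in\mathcal Q$ and let $P$ be the Taylor polynomial of $q-q'$ at $x$ of degree $s-1$. At the sample points in the cube, $|P|\le2\sigma+CLh^s$. Hence
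$$D(x)+hD_1(x)\le C(\sigma+Lh^s).$$
For $s=1$, the gradient part follows directly from the norm bound. For $h>1$, the whole display does. Integrating the tail bound proves both claims. ∎

In each proof below we show that, given the first $m$ labels, the bias is at most $B$. The conditional variance is at most $\hat S^2$ by definition. Chebyshev's inequality then gives coverage. The error and the expected length are both $O(B+(\mathbb E\hat S^2)^{1/2})$.

*Proof of the upper bounds in Theorem 1.* By (1), the conditional bias is
$$\Lambda(q)+\int v(r-q)-\Lambda(r)=-\Lambda_0(r-q),$$
whose absolute value is at most $B$. By Lemma 6,
$$\mathbb E\hat S^2\le\frac Mm\int v^2\,(\sigma^2+\mathbb ED^2)\lesssim\bar\eta^2\|v\|_2^2.$$
The norm identity in (1) completes the proof. ∎

For $v\in L^2(\mathbb R)$, put $\psi_v(z)=\int_z^\infty v$ and let $v^*$ be the centered Hardy–Littlewood maximal function. Then $|\psi_v(z+t)-\psi_v(z)|\le2|t|v^*(z)$.

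Suppose $v$ is supported in $J'$, at a fixed positive distance from its endpoints. Outside $J'$ we have $v^*\lesssim\|v\|_2$. On $J'$ the density of $Y$ is bounded, and the maximal inequality gives $\|v^*\|_2\lesssim\|v\|_2$. Thus $\mathbb Ev^*(Y)^2\lesssim\|v\|_2^2$. Comparing both $f+q'$ and $\hat y$ with the true, nonrandom $y$, we obtain
$$\mathbb E\sup_{q'\in\mathcal Q}\int[\psi_v(f+q')-\psi_v(\hat y)]^2\rho\le16\int\mathbb ED(x)^2\,v^*(y(x))^2\rho(x)\,dx\lesssim n^{-2s/d}\|v\|_2^2.\tag{3}$$

*Proof of the upper bounds in Theorem 2.* For every $y\in\mathcal Y$,
$$\mathbb E\psi(X,y(X))=\int_Jv_1F_y+\int_Jv_2F_y'.$$
Since $\hat y\in\mathcal Y$, the conditional bias is $-\Lambda_0(F_y-F_{\hat y})$, whose absolute value is at most $B$. Also $\mathbb Ev_2(y(X))^2\le M\|v_2\|_2^2$ throughout $\mathcal Y$. Together with (3), this gives
$$\mathbb E\hat S^2\lesssim\eta_n^2\|v_1\|_2^2+n^{-1}\|v_2\|_2^2.$$
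Now apply (2). ∎

## C Lower Bounds

### C.1 A Smooth Function That Acts as Noise

Let $d\ge2$. Put $\lambda_n=1$ if $d\ge3$ and $\lambda_n=\log n$ if $d=2$. Set
$$\delta=(2^{d+1}Mn\lambda_n)^{-1/d},\qquad\epsilon=c_0\delta^s.$$
Fix a smooth $\chi\ge0$ with compact support in $(-1,1)^d$ and $\sum_{\nu\in\mathbb Z^d}\chi(\cdot-\nu)=1$. Draw $\tau$ uniformly from $[0,1]^d$, and write
$$z_\nu(x)=x/\delta-\tau-\nu,\qquad B_\nu=\{x:z_\nu(x)\in(-1,1)^d\}.$$
We keep only the finitely many boxes $B_\nu$ that meet $[0,1]^d$. Each point lies in at most $2^d$ of them.

Independently of $\tau$, draw i.i.d. coefficients $\zeta_{\nu\beta}$ with density $\pi(t)\propto(1-t^2)_+^4$. Define
$$\xi(x)=2^{-d}\epsilon\sum_\nu\chi(z_\nu(x))\sum_{\beta\in\mathbb N_0^d,\ |\beta|<n}2^{-|\beta|}\zeta_{\nu\beta}\,z_\nu(x)^\beta.$$
Since $\sum_\beta2^{-|\beta|}=2^d$, we have $|\xi|\le\epsilon$. Since $\sum_\beta2^{-|\beta|}(1+|\beta|)^s<\infty$, we have $\|\xi\|_{C^s}\le Cc_0$. Choose $c_0$ so that $\|\xi\|_{C^s}\le L/2$ and $\epsilon\le\min(L,1)$. Put $y_0=f+\xi$.

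**Proposition 7 (Hiding a perturbation).** *There is a constant $c_1>0$ with the following property. Let $g$ satisfy $\|g\|_{C^s}\le c_1$ and $\|g\|_2\le c_1\epsilon/\sqrt n$, and suppose that one of the following holds.*

*(a) Assumption 1 holds, $g$ is a function on $[0,1]^d$, and $y_1=y_0+g$.*

*(b) Assumption 2 holds, $g$ is a function on $\mathbb R$ supported in $J'$ with $\|g'\|_2\le c_1/\sqrt n$, and $y_1=y_0+g\circ y_0$.*

*Then every bounded measurable estimand $\Theta$ on $\mathcal Y$ satisfies*
$$R_n\ge\tfrac17\,\big|\mathbb E\,\Theta(y_1)-\mathbb E\,\Theta(y_0)\big|.$$

*Proof.* For small $c_1$, both $y_0$ and $y_1$ lie in $\mathcal Y$; in case (b) this uses the chain rule. We take the labels to be noiseless. It suffices to prove the inequality for each fixed $\tau$ and then average. To handle both cases together, write $y_1(x)=y_0(x)+g(x,y_0(x))$. A prime denotes the derivative in the second argument, and we may assume $|g'|\le1/2$.

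**1. Changing one label at a time.** Let $\mathcal A$ be the event that the $X_i$ are pairwise at least $n^{-2}$ apart. Then $P(\mathcal A^c)\le Cn^{2-2d}\le1/4$. Fix a design in $\mathcal A$.

Consider a box $B_\nu$ containing $n_\nu$ points, and abbreviate $z_j=z_\nu(X_j)$. For $X_i\in B_\nu$, define
$$\ell_{\nu i}(z)=\prod_{j\ne i:\,X_j\in B_\nu}\frac{\langle z-z_j,\ z_i-z_j\rangle}{|z_i-z_j|^2}.$$
This polynomial has degree less than $n$. It equals one at $z_i$ and zero at the other points of the box.

The polynomial norm $|P|_w=\sum_\beta2^{|\beta|}|P_\beta|$ is submultiplicative, and the $j$th factor has norm at most $3\sqrt d/|z_i-z_j|$. Since $n_\nu\le2^{n_\nu-1}$,
$$n_\nu|\ell_{\nu i}|_w^2\le\Gamma_{\nu i}:=\prod_{j\ne i:\,X_j\in B_\nu}\frac{18d}{|z_i-z_j|^2}.$$
The other points are independent given $X_i$, so
$$\mathbb E[\Gamma_{\nu i}\mathbf 1_{\mathcal A}\mid X_i]\le\Big(1+M\delta^d\int_{n^{-2}\le|z|\le2\sqrt d}\frac{18d}{|z|^2}\,dz\Big)^{n-1}\le e^{Cn\delta^d\lambda_n}\le C.\tag{4}$$
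This is the step that distinguishes $d=2$ from $d\ge3$.

Define a coefficient vector $h_i$ by $(h_i)_{\nu\beta}=2^{d+|\beta|}\epsilon^{-1}(\ell_{\nu i})_\beta$ if $X_i\in B_\nu$, and by zero otherwise. The label $Y_i(\zeta)=y_0(X_i)$ is affine in $\zeta$. Because the translates of $\chi$ sum to one,
$$Y_j(\zeta+th_i)=Y_j(\zeta)+t\,\mathbf 1\{i=j\}.\tag{5}$$

**2. Moving the perturbation into the coefficients.** For $t\in[0,1]$, the map $\Psi_{t,x}(z)=z+tg(x,z)$ is an increasing $C^1$ diffeomorphism of $\mathbb R$. Define
$$T_t(\zeta)=\zeta+t\sum_ig(X_i,Y_i(\zeta))\,h_i.$$
By (5), $Y_i(T_t\zeta)=\Psi_{t,X_i}(Y_i(\zeta))$. In particular, the labels under $y_1$ are $Y_i(T_1\zeta)$.

Equation (5) also shows that $T_t$ is a diffeomorphism, with
$$T_t^{-1}(\zeta)=\zeta+\sum_i\big(\Psi_{t,X_i}^{-1}(Y_i)-Y_i\big)h_i,\qquad\det DT_t=\prod_i\big(1+tg'(X_i,Y_i)\big).$$
Let $p=e^{-U}$ be the density of $\zeta$. Then $T_t^{-1}\zeta$ has density $p_t=(p\circ T_t)\det DT_t$.

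Let $\mathrm{TV}_X$ be the total variation distance between the two label laws given the design. It is at most the distance between the laws of $\zeta$ and $T_1\zeta$, which equals the distance between $p_1$ and $p_0$. Since $\sqrt p$ is $C^1$,
$$\mathrm{TV}_X^2\le\|\sqrt{p_1}-\sqrt{p_0}\|_2^2\le\int_0^1\|\partial_t\sqrt{p_t}\|_2^2\,dt.\tag{6}$$

Put $a_t(x,z)=g(x,\Psi_{t,x}^{-1}(z))$ and $V(\zeta)=\sum_ia_t(X_i,Y_i(\zeta))h_i$. Differentiating $\log p_t$ and changing variables by $T_t$ gives the first equality in
$$4\|\partial_t\sqrt{p_t}\|_2^2=\mathbb E_\zeta(\nabla U\cdot V-\operatorname{div}V)^2=\mathbb E_\zeta\big[V^\top\nabla^2U\,V+\operatorname{tr}\big((DV)^2\big)\big].\tag{7}$$

The second equality is the variance identity for a divergence; see [18] for the Gaussian case. To check it, write $\mathcal DV=\nabla U\cdot V-\operatorname{div}V$. Integration by parts gives $\mathbb E[H\,\mathcal DV]=\mathbb E[V\cdot\nabla H]$. Apply this with $H=\mathcal DV$, use
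$$V\cdot\nabla\mathcal DV=V^\top\nabla^2U\,V+\sum_kV_k\,\mathcal D(\partial_kV),$$
and integrate the last sum by parts once more. Boundary terms vanish because $\pi$ vanishes to fourth order at $\pm1$. This proves the identity for smooth $V$. It extends to $C^1$ fields by approximation, since $|\nabla U|^2$ and $\nabla^2U$ are integrable.

**3. Bounding the distance.** From $|g'|\le1/2$ we get $|a_t(x,z)|\le2|g(x,z)|$. Hence $|a_t(X_i,Y_i)|\le2\bar g(X_i)$, where
$$\bar g(x)=\sup_{|b|\le\epsilon}|g(x,f(x)+b)|.$$
The matrix $\nabla^2U$ is diagonal. Its entries $8(1+\zeta_{\nu\beta}^2)/(1-\zeta_{\nu\beta}^2)^2$ are positive and have a common finite mean. Cauchy–Schwarz within each box therefore gives
$$\mathbb E_\zeta[V^\top\nabla^2U\,V]\lesssim\epsilon^{-2}\sum_i\bar g(X_i)^2\sum_{\nu:\,X_i\in B_\nu}\Gamma_{\nu i}.$$
By (5), $\operatorname{tr}((DV)^2)=\sum_ia_t'(X_i,Y_i)^2$. Combining (4), (6) and (7),
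$$\mathbb E[\mathbf 1_{\mathcal A}\mathrm{TV}_X^2]\lesssim n\epsilon^{-2}\,\mathbb E\bar g(X)^2+n\sup_t\mathbb Ea_t'(X,y_0(X))^2.\tag{8}$$

In case (a), the last term is zero and $\mathbb E\bar g^2\le M\|g\|_2^2$.

In case (b), $a_t$ is supported in $J'$, where $y_0(X)$ has density at most $M$. A change of variables gives $\mathbb E(a_t')^2\lesssim\|g'\|_2^2$. The fundamental theorem of calculus gives
$$\bar g(x)^2\le\frac1\epsilon\int_{-\epsilon}^{\epsilon}(g^2+4\epsilon^2g'^2)(f(x)+b)\,db.$$
Each function $f+b$ belongs to $\mathcal Y$, so $\mathbb E\bar g^2\lesssim\|g\|_2^2+\epsilon^2\|g'\|_2^2$.

In both cases the right side of (8) is $O(c_1^2)$. For small $c_1$, the two laws of the full data are therefore within total variation distance $P(\mathcal A^c)+1/4\le1/2$.

**4. From indistinguishability to error.** Let $\hat\theta$ have worst-case root mean squared error $R$. For $j\in\{0,1\}$, put $\theta_j=\Theta(y_j)$ and $\mu_j=\mathbb E\theta_j$. We first show that $\theta_j$ cannot fluctuate by much more than $R$.

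Let $\mathcal E$ be the set of boxes containing no labeled point. It is independent of $\zeta$, and each box belongs to it with probability at least $1-nM(2\delta)^d\ge1/2$. The data do not depend on the coefficient blocks indexed by $\mathcal E$. Write the orthogonal Hoeffding decomposition over the independent blocks as $\theta_j-\mu_j=\sum_{S\ne\emptyset}\theta_{j,S}$. Then
$$R^2\ge\mathbb E\operatorname{Var}\big(\theta_j\mid X_1,\dots,X_n,\zeta_{\mathcal E^c}\big)=\sum_{S\ne\emptyset}P(S\cap\mathcal E\ne\emptyset)\,\mathbb E\theta_{j,S}^2\ge\tfrac12\operatorname{Var}\theta_j.$$
It follows that $\mathbb E_j(\hat\theta-\mu_j)^2\le(1+\sqrt2)^2R^2$.

On the other hand, integrating $(\hat\theta-\mu_0)^2+(\hat\theta-\mu_1)^2\ge(\mu_1-\mu_0)^2/2$ against the common part of the two data laws gives
$$\mathbb E_0(\hat\theta-\mu_0)^2+\mathbb E_1(\hat\theta-\mu_1)^2\ge(\mu_1-\mu_0)^2/4.\tag{9}$$
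Since $8(1+\sqrt2)^2<49$, the result follows. ∎

### C.2 Lower Bounds on the Error

Rescaling the test function shows that shrinking any constraints in $\omega$ or $\omega_n^*$ by a factor $t\le1$ leaves at least $t$ times the modulus. Also
$$\epsilon/\sqrt n\asymp\eta_n\lambda_n^{-s/d}.$$
The next two proofs therefore establish the last sentence of Theorem 3 as well.

*Proof for Theorem 1.* Subtracting $f$ and dividing by $L$, we may assume $f=0$ and $L=1$. In Proposition 7(a), $\Theta(y_1)-\Theta(y_0)=\Lambda(g)$. Hence $R_n\gtrsim\omega(\epsilon/\sqrt n)$.

If $\sigma>0$, let the noise be $\sigma$ times an independent draw from $\pi$. Compare $r=0$ with $r=cg$, where $\|g\|_{C^s}\le1$ and $\|g\|_2\le\sigma/\sqrt n$. Since $\pi$ has finite Fisher information, the squared Hellinger distance between the samples is $O(nc^2\|g\|_2^2/\sigma^2)=O(c^2)$. For small $c$, the argument for (9) gives $R_n\gtrsim\omega(\sigma/\sqrt n)$. Finally, $\omega(a+b)\le2\max\{\omega(a),\omega(b)\}$. ∎

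*Proof for Theorem 2.* Fix an interval $J''$ with $J\subset\operatorname{int}J''$ and $J''\subset\operatorname{int}J'$, where $J''$ is compact.

**1. The average distribution function.** Because $\tau$ is uniform and the blocks are i.i.d., the law of $\xi(x)$ does not depend on $x$. Hence
$$\bar F(t):=\mathbb EF_{y_0}(t)=\mathbb EF_f(t-\xi(0)).$$
For large $n$, it follows that $\|\bar F\|_{C^{s+1}(J'')}\le M$ and $\bar F'\ge1/M$ on $J''$.

**2. Realizing a prescribed change.** Let $G_0$ on $J$ satisfy
$$\|G_0\|_{C^s}\le1,\qquad\|G_0\|_2\le\epsilon/\sqrt n,\qquad\|G_0'\|_2\le1/\sqrt n.$$
Extend it across each endpoint $a$ of $J$ by the usual reflection $G_0(a-t)=\sum_{k=1}^{s+1}b_kG_0(a+kt)$, with the $b_k$ chosen to match derivatives up to order $s$. Multiply by a fixed cutoff that equals one on $J$ and is supported in a small neighborhood of $J$ inside $\operatorname{int}J''$. Since $\epsilon\le1$, all three bounds persist up to constants. Let $G$ be this extension multiplied by a small constant $c$.

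For $0\le t\le1$, the function $\bar F+tG$ is increasing on $J''$ and has the same endpoint values as $\bar F$. Define $\Phi=\bar F^{-1}\circ(\bar F+G)$ on $J''$, and let $\Phi$ be the identity elsewhere. On $J''$,
$$\Phi-\mathrm{id}=GA,\qquad A=\int_0^1(\bar F^{-1})'(\bar F+tG)\,dt,\qquad\|A\|_{C^s}\lesssim1.$$
For small $c$, we have $1/2\le\Phi'\le3/2$, and the derivatives of $\Phi^{-1}$ of orders $1,\dots,s$ are bounded. Thus $g=\Phi^{-1}-\mathrm{id}=-(GA)\circ\Phi^{-1}$ satisfies
$$\|g\|_{C^s}\lesssim c,\qquad\|g\|_2\lesssim c\epsilon/\sqrt n,\qquad\|g'\|_2\lesssim c/\sqrt n.$$
So Proposition 7(b) applies.

**3. The change in the estimand.** Since $y_1=\Phi^{-1}\circ y_0$, we have $F_{y_1}=F_{y_0}\circ\Phi$. Therefore $\mathbb EF_{y_1}=\bar F+cG_0$ on $J$. Both distribution functions are bounded random elements of $C^s(J)$, so $\Lambda$ commutes with expectation. Proposition 7 gives $R_n\ge c\Lambda(G_0)/7$. Taking the supremum over $G_0$ completes the proof. ∎

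### C.3 Lower Bounds on Interval Length

If three independent estimators each have mean squared error at most $b^2$, then Chebyshev's inequality shows that their median $\tilde\theta$ satisfies
$$P(|\tilde\theta-\theta|\ge tb)\le3t^{-4}.\tag{10}$$

**Lemma 8.** *Suppose $R_n\asymp a_n>0$ for all large $n$, and $a_{kn}\ge k^{-C}a_n$ for all integers $k\ge1$. Then $W_n\gtrsim a_n$.*

*Proof.* Take a valid interval with worst-case expected length $\ell$, and put $b=(1-2\alpha)/4$. Its midpoint is within $\ell/b$ of $\theta$ with probability at least $1/2+b$. By Hoeffding's inequality, the median $\hat\theta$ of $k$ independent copies is within $\ell/b$ except with probability $e^{-2kb^2}$.

Let $\tilde\theta$ be the median of three rate-optimal estimators, each using $kn$ further labels. Put $Z=|\tilde\theta-\theta|/a_{kn}$, and project $\hat\theta$ onto $[\tilde\theta-Ta_{kn},\tilde\theta+Ta_{kn}]$. The resulting error is always at most $(T+Z)a_{kn}$. When $Z\le T$, it is also at most $|\hat\theta-\theta|$. By (10),
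$$ca_{kn}^2\le R_{4kn}^2\le\ell^2/b^2+a_{kn}^2\big(4T^2e^{-2kb^2}+CT^{-2}\big),$$
with $c,C$ independent of $k$ and $T$. Choose $T$, and then $k$, to be large constants. This gives $\ell\gtrsim a_{kn}\gtrsim a_n$. ∎

The moduli satisfy the hypothesis on $a_n$ by rescaling, unless $\Lambda=0$, in which case there is nothing to prove. This completes Theorems 1 and 2.

## D Proofs for Concrete Estimands

Fix a smooth kernel $K$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,s-1$. Put $K_h=h^{-1}K(\cdot/h)$.

*Proof of Theorem 4.*

**1. Estimating the distribution function.** Let $\tilde X_j$ be the unlabeled points. For $t\in J$ and a bounded function $\phi_t$, define
$$\hat F(t)=\frac1N\sum_j\phi_t(\hat y(\tilde X_j))+\frac1m\sum_{i=m+1}^{2m}\big[\phi_t(Y_i)-\phi_t(\hat y(X_i))\big].$$
Given $\hat y$, this has mean $\mathbb E\phi_t(Y)$, and its first term has variance $O(N^{-1})$.

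If $d<s(2s-1)$, take $\phi_t=\psi_v$ with $v=K_h(\cdot-t)$. The bias for $F_y(t)$ is $O(h^s)$. By (3), the rectifier has expected conditional variance $O(\eta_n^2/h)$. Choose $h=\eta_n^{2/(2s+1)}$.

Otherwise, take $\phi_t(z)=\mathbf 1\{z\le t\}$, which gives no bias. A summand of the rectifier vanishes unless $|Y_i-t|\le D(X_i)$. By Lemma 6 and the density bound on $J'$, this event has probability at most
$$\mathbb E\min\{1,\ Cn^{-2s/d}|Y-t|^{-2}\}\lesssim n^{-s/d}.$$
The expected conditional variance is then $O(n^{-1-s/d})$.

In both cases $\hat F(t)$ has root mean squared error $O(b)$, uniformly on $J$, where $b=N^{-1/2}+n^{-\gamma}$.

**2. Inversion.** Split both samples into thirds, and let $\tilde F$ be the pointwise median of the three resulting estimates. Put
$$\hat\theta=\min J+\int_J\mathbf 1\{\tilde F(t)<u\}\,dt.$$
The same formula with $F_y$ gives $\theta$. The two indicators differ only if $|\tilde F(t)-F_y(t)|\ge|t-\theta|/M$. By (10) and Minkowski's inequality,
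$$\big(\mathbb E(\hat\theta-\theta)^2\big)^{1/2}\le\int\min\{1,\ Cb^2|t-\theta|^{-2}\}\,dt\lesssim b.$$
When $P_X$ is known, replace the unlabeled average by its expectation. This gives $R_n\lesssim n^{-\gamma}$, and Chebyshev's inequality gives $W_n\lesssim n^{-\gamma}$.

**3. Lower bound.** Let $\theta_f$ be the quantile of $f(X)$. Take $g(z)=a\varphi((z-\theta_f)/h)$, where $\varphi$ is smooth, equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

For $d\ge2$, choose
$$h=\max\{\epsilon,\ (\epsilon^2/n)^{1/(2s+1)}\},\qquad a=c\epsilon/\sqrt{nh}.$$
Then $ah^{-s}\le c$, $a\sqrt h=c\epsilon/\sqrt n$ and $a/\sqrt h\le c/\sqrt n$, so Proposition 7(b) applies for small $c$. The quantile of $y_0(X)$ lies within $\epsilon\le h$ of $\theta_f$. Since $\mathrm{id}+g$ is increasing, it moves that quantile by exactly $a$. Hence
$$R_n\gtrsim\min\{(\epsilon/n)^{1/2},\ (\epsilon^2/n)^{s/(2s+1)}\}\gtrsim n^{-\gamma}\lambda_n^{-s/d}.$$

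For $d=1$, we have $\gamma=s$. Choose $h=1/(8Mn)$ and $a=ch^s$. The functions $f$ and $f+g\circ f$ lie in $\mathcal Y$ and produce identical data with probability at least $1-4Mnh=1/2$. Their quantiles differ by $a$, so (9) gives $R_n\gtrsim n^{-s}$.

For $d\ne2$, Lemma 8 gives the lower bound on $W_n$. ∎

*Proof of Corollary 5.* For a slice, smoothing with $K_h$ in each of the $k$ fixed coordinates gives
$$|\Lambda(g)|\lesssim h^s\|g\|_{C^s}+h^{-k/2}\|g\|_2.$$
Choose $h^{s+k/2}=\eta_n$. A bump of height $ch^s$ and width $h$ in those coordinates attains this order. The modulus is therefore of order $h^s$, and Theorem 1 applies.

For the density, $\Lambda(G)=G'(t)$. Smoothing $G'$, with or without an integration by parts, gives
$$|G'(t)|\lesssim h^{s-1}\|G\|_{C^s}+\min\{h^{-3/2}\|G\|_2,\ h^{-1/2}\|G'\|_2\}.$$
With $h=\min\{\eta_n^{2/(2s+1)},\,n^{-1/(2s-1)}\}$, this yields $\omega_n^*\lesssim h^{s-1}$. For the reverse inequality, take $G=ch^s\varphi((\cdot-t)/h)$ with a smooth, compactly supported $\varphi$ satisfying $\varphi'(0)=1$. Now apply Theorem 2. ∎

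## E Dimensions One and Two

*Proof of Theorem 3.* The last assertion was proved in Appendix C.2. It remains to construct the estimands.

**1. The estimand.** Put $\Delta=n^{-1/d}$. Let $h$ be a power of two with $h^s\asymp\eta_n$, so that $h/\Delta\asymp n^{-1/(2s)}$. Define $w(x)=\cos(2\pi x_1/h)$ and $\Lambda(g)=\int wg$. Cauchy–Schwarz and the test function $c\eta_nw$ give $\omega(\eta_n)\asymp\eta_n$.

**2. A rectifier based on close pairs.** Split the labels into three parts of size $m\asymp n$. Obtain $q\in\mathcal Q$ from the first part and put $e=r-q$. Integrating the gradient along a segment and using Lemma 6,
$$\mathbb E(e(x)-e(x'))^2\lesssim\Delta^{2s-2}|x-x'|^2.\tag{11}$$

Let $\kappa_j(x,x')=(2^jh)^{-d}$ if $x$ and $x'$ lie in the same dyadic cube of side $2^jh$, and let it be zero otherwise. Put $\kappa=k^{-1}\sum_{j=0}^{k-1}\kappa_j$, where $k=1$ for $d=1$ and $k=\lceil(\log_2n)/(4s)\rceil$ for $d=2$.

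The kernel $\kappa$ integrates to one in each variable, and $w$ has mean zero on each of these cubes. Consequently,
$$H(x,x')=w(x)\kappa(x,x')\big(e(x)-e(x')\big)\quad\text{satisfies}\quad\iint H=\Lambda(e).$$
Estimate $\Lambda(r)$ by $\Lambda(q)$ plus the average of $H$ over the $m^2$ pairs with one point from each remaining part. The values of $e$ at these points are observed, and the estimator is conditionally unbiased.

**3. Variance.** The conditional variance of this two-sample U-statistic is at most
$$m^{-1}\Big\|\int H\,dx'\Big\|_2^2+m^{-1}\Big\|\int H\,dx\Big\|_2^2+m^{-2}\|H\|_2^2.$$
Apply Jensen's inequality to the first two terms, and then use (11). Since $\eta_n^2=\Delta^{2s}/n$,
$$R_n^2\lesssim\eta_n^2\Big[(2^kh/\Delta)^2+\frac1{n\Delta^2}\iint\kappa^2|x-x'|^2\Big].$$
The first term in brackets is $O(n^{-1/(2s)})$. For $j\le l$,
$$\iint\kappa_j\kappa_l|x-x'|^2\lesssim(2^lh)^{-d}(2^jh)^2.$$
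When $d=1$, the second term is therefore $O(h/\Delta)=O(n^{-1/(2s)})$. When $d=2$, it is $O(k^{-2}\sum_{j\le l<k}4^{j-l})=O(1/\log n)$. Taking square roots proves the theorem. ∎
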